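# A Quadratic-in-Dimension Communication Lower Bound for Finding Second-Order Stationary Points Deterministically

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much $n\ge2$ clients must communicate to find an $(\epsilon,\delta)$-second-order stationary point of the average of their functions on $\mathbb R^d$. Only the average is assumed to have an $L$-Lipschitz Hessian, and its initial gap is at most $\Delta$. Put $K=L^2\Delta\delta^{-3}$, and suppose that $\delta\ge\sqrt{L\epsilon}$, $K\ge C$ and $d\ge C\log^2(nK)$ for an absolute constant $C$. We prove that every deterministic protocol sends $\Omega(nd^2K)$ bits, whatever its messages and local computations are. The same number of messages is needed when they are exact values of arbitrary linear functionals. At $\delta=\sqrt{L\epsilon}$, this is the amount that cubic Newton sends when every client uploads its whole Hessian at every step.

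We also give a method that matches the bound for $\delta\le d^{1/6}\sqrt{L\epsilon}$. It does so up to a constant for linear messages, and up to a logarithm for bits when the local derivatives are polynomially bounded. In this setting, the curvature tolerance $\sqrt{dL\epsilon}$ of the C2EDEN method of Liu, Chen, Luo and Lui can be reduced to $d^{1/6}\sqrt{L\epsilon}$ with the same order of communication, and no deterministic protocol in either model improves the exponent $1/6$.

## 1 Introduction

Communication is often the main cost of training a model on many machines. We consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where client $i$ knows only $f_i$, and $f$ may be nonconvex. The goal is a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\delta I$. With $L$ and $\Delta$ as above, we write

$$\delta=\beta\sqrt{L\epsilon},\qquad K_\epsilon=\sqrt L\,\Delta\,\epsilon^{-3/2},\qquad K=L^2\Delta\,\delta^{-3}=K_\epsilon/\beta^3 .$$

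Cubic Newton [13] reaches $\beta=1$ in $O(K_\epsilon)$ steps, each of which costs $O(d^2)$ numbers per client. Liu, Chen, Luo and Lui [11], building on lazy Hessian updates [8], proposed C2EDEN, which uses $O(d+\sqrt d\,K_\epsilon)$ rounds of $O(d)$ numbers. It is deterministic and needs no Lipschitz condition on the individual $f_i$. It saves a factor $\sqrt d$ in communication, but guarantees only $\beta=\sqrt d$. We ask how much of this loss in curvature is necessary.

Three lines of earlier work bear on the question.

- **Gradient complexity of first-order stationarity.** Adil et al. [1] reduce the factor $\sqrt d$ to $d^{1/3}$, up to logarithms. Wu et al. [16] prove a matching query lower bound, already in logarithmic dimension. These results do not address $\delta$.
- **Query complexity of the curvature condition.** Arjevani et al. [3] show that zero-respecting methods need $\Omega(K)$ queries in high dimension. It is folklore that deterministic methods need $\Omega(d)$ gradients or Hessian-vector products to leave one saddle point [7, 9]. That argument hides a single direction, so it does not extend to general messages: a rank-one matrix is determined by $O(d)$ fixed linear measurements [6].
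- **Lower bounds for unrestricted messages.** These are known for convex minimization [2, 15], global nonconvex minimization [2], and local search on graphs [4]. They give no factor $d^2$ for the present problem.

**Table 1.** Rounds of $O(d)$ numbers per client. A gradient or Hessian-vector query counts as one round. The new lower bounds assume $\beta\ge1$, $K\ge C$ and $d\ge C\log^2(nK)$.

| Result | Rounds | Tolerance $\beta$ | Scope |
|---|---|---|---|
| Cubic Newton [13] | $O(d+dK_\epsilon)$ | $1$ | deterministic |
| C2EDEN [11] | $O(d+\sqrt dK_\epsilon)$ | $\sqrt d$ | deterministic |
| Folklore [7, 9] | $\Omega(d)$ | one saddle point | deterministic queries |
| Wu et al. [16] | $\Omega(\min\{d^{1/3}K_\epsilon,K_\epsilon^{3/2}\})$ | first order only | randomized gradient queries |
| **Theorem 3.7** | $\Omega(dK_\epsilon/(w\beta^3))$ | $\ge1$ | deterministic, arbitrary $w$-bit numbers |
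| **Theorem 3.8** | $\Omega(dK_\epsilon/\beta^3)$ | $\ge1$ | deterministic, exact linear functionals |
| **Theorem 3.10** | $O(d+\sqrt dK_\epsilon+dK_\epsilon/\beta^3)$ | $\ge1$ | deterministic |

In this paper we construct a sequence of $\Theta(K)$ saddle points at which a deterministic protocol spends $\Omega(nd^2)$ bits on average. Under the conditions of Table 1, this has three consequences.

- At $\beta=1$, no deterministic use of compression, Hessian reuse or local computation sends fewer than $\Omega(d^2)$ bits per client per cubic Newton step, on average.
- If $K_\epsilon\ge C\sqrt d$, the best deterministic tolerance within the budget of C2EDEN is $\beta=\Theta(d^{1/6})$ for linear messages. With logarithmic word length, arbitrary messages gain at most a logarithmic factor.
- Determinism is essential. At $\beta=1$, a randomized gradient method solves the hard instances with $\tilde O(ndK)$ numbers.

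**Paper Organization.** Section 2 fixes the assumptions and the communication models. Section 3 builds the hard instances, proves the lower bounds and gives the matching method. Section 4 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. For a smooth function $\phi$, the norm $\|\nabla^k\phi(x)\|$ equals the largest absolute $k$-th derivative along a unit vector. We put $[Q]=\{1,\dots,Q\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Our assumption is that of the nonconvex analysis in [11], with the origin as initial point.

**Assumption 2.1.** Each $f_i$ is twice differentiable, $\nabla^2f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Definition 2.2.** A point $x$ is an $(\epsilon,\delta)$-second-order stationary point (SOSP) of $f$ if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\delta I$.

**Definition 2.3.** In a *deterministic protocol*, clients write messages on a public board. The board determines who writes next and by which rule, when the protocol stops, and what it outputs.

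- In a *bit protocol*, a message of client $i$ is one bit, given by an arbitrary function of $f_i$.
- In a *linear protocol*, it is one real number, given by an arbitrary linear functional of $f_i$.

The *cost* is the worst-case total number of messages.

A server has no input, so its broadcasts are functions of the board and are free. Function values, entries of derivatives, and their linear sketches are linear functionals. In particular, C2EDEN in exact arithmetic is a linear protocol.

The next definition is used only to control word lengths.

**Definition 2.4.** For $\Gamma\ge1$, an instance is *$\Gamma$-bounded* if $\|\nabla f_i\|\le\Gamma\delta^2/L$ and $\|\nabla^2f_i\|\le\Gamma\delta$ everywhere, for every $i$.

## 3 Construction and Main Results

We first describe the hard instances, then prove the lower bounds, and finally give the method that matches them.

### 3.1 The Hard Instances

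The objective behaves like a binary counter. Every state but the last is a saddle point. Its negative curvature comes from a matrix supported on one of many nearly orthogonal subspaces, which we call *keys*. For half of the states the keys have dimension $\Omega(d)$, so each supports $2^{\Omega(d^2)}$ well-separated matrices. This will keep the key undetermined until $\Omega(nd^2)$ further bits have been sent.

Forcing progress along a chain is a standard device [3, 7]. Registers on growing length scales were used by Wu et al. [16] to keep the dimension small. The construction below is self-contained.

**Lemma 3.1.** For every integer $a\ge1500$, the space $\mathbb R^a$ contains $\lfloor e^{a/500}\rfloor$ subspaces of dimension $k=\lfloor a/500\rfloor$ such that any two of their orthogonal projectors satisfy $\|P+P'\|\le4/3$.

*Proof.* Take the ranges of independent Haar-random isometries from $\mathbb R^k$ to $\mathbb R^a$. For two of them, $V$ and $V'$, and fixed unit vectors $y,y'$, we have $\Pr[|\langle Vy,V'y'\rangle|>1/6]\le2e^{-a/72}$. Using $1/4$-nets of size $9^k$ gives
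$$\Pr[\|V^\top V'\|>1/3]\le2\cdot81^ke^{-a/72}.$$
Since $(2+\ln81)/500<1/72$, a union bound over pairs succeeds. Finally, $\|P+P'\|\le1+\|V^\top V'\|$. ∎

**Registers and keys.** Let $N=2^h$. Split $x\in\mathbb R^d$ into registers $x_0,\dots,x_{h-1}$. For $\ell\ge1$, register $\ell$ has dimension $d_\ell=\lfloor d/(2h)\rfloor$. Register $0$ takes the remaining $d_0\ge d/2$ coordinates.

Consider the complete binary tree with leaves $0,\dots,N-1$. Number its internal nodes $1,\dots,N-1$ from left to right. Then leaf $t-1$ is the last leaf of the left subtree of node $t$, and leaf $t$ is the first leaf of its right subtree. The *level* $\ell(t)$ is the exponent of $2$ in $t$. The root has level $h-1$.

Let $M$ be an integer, fixed in Section 3.2, such that

$$d_\ell\ge1500\quad\text{and}\quad NM\le e^{d_\ell/500}\qquad\text{for all }\ell.\tag{2}$$

Apply Lemma 3.1 in each register. Give each node of level $\ell$ its own $M$ subspaces of $\mathbb R^{d_\ell}$ as keys, and let $P_j$ be the projector onto key $j$. A symmetric matrix $E$ *fits* $j$ if

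$$E=P_jEP_j,\qquad \lambda_{\max}(E)=\|E\|\in[1/16,\,1/4].$$

**Functions of one register.** Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$R_\ell=(3/2)^\ell,\qquad r_\ell(a)=14\int_0^a\sigma(28b)\,\sigma(4-b/R_\ell)\,db .$$

Thus $0\le r_\ell\le56R_\ell$, $r_\ell'\ge0$, and $r_\ell'=14$ on $[1/28,3R_\ell]$. For $y=x_\ell$, $s=\sqrt{1+\|y\|^2}$, and a key $j$ of level $\ell$, define

$$\omega=s+\frac1s,\qquad q_E=\frac{y^\top Ey}{s^2},\qquad g_j=\frac{y^\top(3P_j-2I)y}{s},$$

$$\psi_j=\sigma(g_j/R_\ell-1),\qquad \rho_j=r_\ell(g_j).$$

We call $\psi_j$ a *switch* and $\rho_j$ a *reward*. Both vanish, with all their derivatives, where $g_j\le0$. Since $g_j>0$ means $\|P_jy\|^2>\frac23\|y\|^2$, Lemma 3.1 gives:

$$\text{at each point, at most one key of each level has }g_j>0.\tag{3}$$

**Lemma 3.2.** There is an absolute constant $\eta\in(0,1/500)$ such that the following hold whenever $E$ fits a key $j$ of level $\ell$.

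(a) If $\|y\|\ge1/4$, $g_j(y)\le3R_\ell$, $\pi\in[0,1]$ and $\kappa\ge r_\ell'(g_j(y))$, then
$$\|\nabla\omega(y)-\pi\nabla q_E(y)-\kappa\nabla g_j(y)\|>\eta.$$

(b) The function $\omega-\rho_j-q_E$ has no $(\eta,\eta)$-SOSP with $\|y\|<1/4$.

*Proof.* Write $g=g_j$ and $y_\perp=y-P_jy$. We have $-2s\le g\le s$, and

$$\nabla\omega=\frac{\|y\|^2}{s^3}y,\qquad \nabla q_E=\frac{2Ey}{s^2}-\frac{2y^\top Ey}{s^4}y,\qquad \nabla g=\frac{2P_jy-4y_\perp}{s}-\frac g{s^2}y .$$

(a) Call the vector in question $z$. Its component orthogonal to the key is $y_\perp$ multiplied by

$$\frac{\|y\|^2}{s^3}+\frac{2\pi\,y^\top Ey}{s^4}+\kappa\Big(\frac4s+\frac g{s^2}\Big)\ \ge\ \frac{\|y\|^2}{2s^3}.$$

Also $\|y\|/s\ge17^{-1/2}$. If $\|y_\perp\|\ge\|y\|/3$, it follows that $\|z\|\ge17^{-3/2}/6>1/500$.

Otherwise $g\ge\frac23\|y\|^2/s\ge\|y\|/7\ge1/28$, so $\kappa\ge14$. The gradient formulas give
$$\langle y,\nabla\omega\rangle\le\|y\|,\qquad|\langle y,\nabla q_E\rangle|\le\|y\|/2,\qquad\langle y,\nabla g\rangle\ge g.$$
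Hence $\langle y,z\rangle\le-\|y\|/2$, and $\|z\|\ge1/2$.

(b) Let $e$ be a unit eigenvector of $E$ for $\mu=\lambda_{\max}(E)$. It lies in the key. The derivative of $\omega-\rho_j-q_E$ along $e$ is therefore $\langle e,y\rangle\alpha(y)$, where

$$\alpha=\frac{\|y\|^2}{s^3}-\frac{2\mu}{s^2}+\frac{2y^\top Ey}{s^4}-r_\ell'(g)\Big(\frac2s-\frac g{s^2}\Big)\le\frac{\|y\|^2s-2\mu}{s^4}\le-\frac1{20}$$

for $\|y\|<1/4$. On this ball, $|\partial_e\alpha|\le C_0$ for an absolute constant $C_0$.

If the gradient has norm at most $\eta$, then $|\langle e,y\rangle|\le20\eta$. The second derivative along $e$ is then
$$\alpha+\langle e,y\rangle\partial_e\alpha\le-1/20+20C_0\eta,$$
which is less than $-\eta$ for small enough $\eta$. ∎

**The counter.** A *configuration of length $t$* chooses, for each node $\tau\le t$, a key $j_\tau$ of that node and a matrix $E_\tau$ that fits it. It is *full* if $t=N-1$. We abbreviate $\psi_{j_\tau},\rho_{j_\tau},q_{E_\tau}$ to $\psi_\tau,\rho_\tau,q_\tau$. These are functions of $x_{\ell(\tau)}$. For $\tau>t$ we set all three to zero, so $q_N=0$ always.

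Attach $q_\tau$ to leaf $\tau-1$. To a node $\tau$ of level $\ell$, whose children carry $G_{\rm left}$ and $G_{\rm right}$, attach

$$G_\tau=\rho_\tau+(1-\psi_\tau)\,G_{\rm left}+\psi_\tau\,(W_\ell+G_{\rm right}),\tag{4}$$

where $W_0=1/2$ and $W_{\ell+1}=2W_\ell+56R_\ell$. Let $G^t$ be the function at the root, so that $G^0=0$. For a full configuration, put

$$\Phi(x)=\sum_{\ell=0}^{h-1}\omega(x_\ell),\qquad F=\Phi-G^{N-1}.$$

Summing the recurrence gives $W_\ell\le113\cdot2^\ell$. By induction, the children of a level-$\ell$ node take values in $[-1/4,W_\ell-1/4]$. Consequently

$$0\le W_\ell+G_{\rm right}-G_{\rm left}\le2W_\ell.\tag{5}$$

**Lemma 3.3.** For every full configuration, $F(0)-\inf F\le113N$. Moreover, $\|\nabla^2F\|$ and $\|\nabla^3F\|$ are everywhere at most an absolute constant $C_1\ge1$.

*Proof.* The origin minimizes $\Phi$, and $G^{N-1}$ takes values in an interval of length $W_h$. This proves the first claim.

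Along a unit direction, $s^2$ and the numerators of $g_j$ and $q_E$ are quadratics whose $k$-th derivatives are $O(s^{2-k})$. For $1\le k\le3$, it follows that $\|\nabla^kg_j\|=O(s^{1-k})$, and that the $k$-th derivatives of $\omega,q_E,\rho_j$ are $O(1)$. The derivatives of $\psi_j$ vanish unless $s\ge g_j\ge R_\ell$, so $\|\nabla^k\psi_j\|=O(R_\ell^{-k})$.

Fix a unit vector $e=(e_0,\dots,e_{h-1})$. Let $D_k(\ell)$ be the supremum of $|\partial_e^kG|$ over all points and all children $G$ of level-$\ell$ nodes. Let $D_k(h)$ be the corresponding quantity for the root. Then $D_k(0)=O(1)$. Leibniz's rule in (4), together with (5), gives

$$D_k(\ell+1)\le D_k(\ell)+O\Big(\|e_\ell\|^k+2^\ell R_\ell^{-k}+\sum_{i=1}^{k-1}R_\ell^{-i}D_{k-i}(\ell)\Big).$$

The coefficient of $D_k(\ell)$ is one because $\psi_\tau\in[0,1]$.

For $k=1$ we get $D_1(\ell)=O((4/3)^\ell)$. The increments for $k=2$ are then $O(\|e_\ell\|^2+(8/9)^\ell)$, so $D_2=O(1)$. The increments for $k=3$ are $O(\|e_\ell\|^3+(2/3)^\ell)$, so $D_3=O(1)$. Finally, $|\partial_e^k\Phi|=O(\sum_\ell\|e_\ell\|^k)=O(1)$ for $k=2,3$. ∎

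**Lemma 3.4.** For every full configuration, each $(\eta,\eta)$-SOSP $x$ of $F$ satisfies $g_{j_{N-1}}(x_0)>0$.

*Proof.* We walk down from the root. We maintain that each switch passed is constant near $x$, equal to $0$ at a left turn and to $1$ at a right turn.

Suppose the walk is at node $t$ of level $\ell$. Near $x$, the difference $G^{N-1}-G_t$ consists of constants and rewards of higher levels, so it does not depend on $x_\ell$. The nodes below $t$ have lower levels. The leaves below $t$ carry $q_\tau$ with $t-2^\ell<\tau\le t+2^\ell$, and only $q_t$ among these depends on $x_\ell$. Hence

$$\nabla_{x_\ell}F=\nabla\omega-\pi\nabla q_t-\kappa\nabla g_{j_t},$$

where $\pi\in[0,1]$ is a product of switches and their complements, and

$$\kappa=r_\ell'(g_{j_t})+R_\ell^{-1}\sigma'(g_{j_t}/R_\ell-1)\,(W_\ell+G_{\rm right}-G_{\rm left})\ge r_\ell'(g_{j_t})$$

by (5). Lemma 3.2(a) leaves two cases. If $\|x_\ell\|<1/4$, then $\psi_t=0$ near $x$, and we turn left. If $g_{j_t}(x_\ell)>3R_\ell$, then $\psi_t=1$ near $x$, and we turn right.

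Let the walk end at leaf $t-1$, and suppose $t<N$. The walk turned left at node $t$, so $\|x_{\ell(t)}\|<1/4$. Near $x$, as a function of this register, $F$ equals $\omega-\rho_t-q_t$ plus a constant. This contradicts Lemma 3.2(b). So the walk ends at the last leaf, and it turned right at node $N-1$. ∎

**A dictionary.** To split the counter among clients, we expand it in a fixed family of functions. Let $\mathcal D$ be the set of formal products built as follows.

1. Choose a set of nodes, possibly empty, on one root-to-leaf path.
2. For each chosen node, take a factor $\psi_j$ or $\rho_j$, where $j$ is a key of that node. Use at most one reward in total.
3. Multiply by $1$ or by $y_ay_b/(1+\|y\|^2)$, where $y$ is any register and $a\le b$.

For $\theta\in\mathbb R^{\mathcal D}$, put $\Lambda_\theta=\sum_{\phi\in\mathcal D}\theta_\phi\phi$.

Given $j_1,\dots,j_{t-1}$ and a key $j$ of node $t$, the *block* $I(j)$ consists of the products that use $j$ and otherwise use only keys among $j_1,\dots,j_{t-1}$. Write $I_t=I(j_t)$, and let $I_0$ consist of the products that use no key. The blocks $I(j)$ of node $t$ are disjoint from one another and from $I_{t-1}$. Each block has at most $N3^hd^2\le p$ elements, where
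$$p=N^3d^2.$$

**Lemma 3.5.**

(a) For an absolute constant $C_2\ge1$, we have $\|\nabla^k\Lambda_\theta\|\le C_2\,p\,\|\theta\|_\infty$ everywhere, for $0\le k\le3$.

(b) For each configuration of length $t-1<N-1$, there is a linear map $E\mapsto u(E)\in\mathbb R^{I_{t-1}}$ with $\|u(E)\|_\infty\le2\|E\|$ and the following property. For each extension $(j_t,E_t)=(j,E)$, some $v\in\mathbb R^{I(j)}$ with $\|v\|_\infty\le p$ satisfies
$$G^t-G^{t-1}=\Lambda_{u(E)+v}.$$

*Proof.* (a) By (3), at any point all but $3^hd^2\le N^2d^2$ products vanish with all their derivatives. The value and first three derivatives of each product are $O((h+1)^3(3/2)^h)=O(N)$.

(b) Unrolling (4) writes $G^t$ as a sum of fewer than $2N$ terms: $\rho_\tau+W_{\ell(\tau)}\psi_\tau$ for each node, and $q_\tau$ for each leaf. Each term is multiplied by a switch for every right turn on the path to it, and by the complement of a switch for every left turn. Multiplying out gives dictionary products whose coefficients have absolute value at most $2N\cdot113N\le p$.

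Setting $\psi_t=\rho_t=q_t=0$ recovers $G^{t-1}$. The products that contain $\psi_t$ or $\rho_t$ lie in $I(j)$, and their coefficients define $v$.

The other new products come from leaf $t-1$. The path to that leaf turns left only at nodes $\tau\ge t$, whose switches are $\psi_t$ or zero. So these products sum to $q_E$ times the switches at the right turns. For $t\ge2$ the right turns include node $t-1$, and for $t=1$ there are none. In both cases the products lie in $I_{t-1}$. Their coefficients $E_{aa}$ and $2E_{ab}$ define $u(E)$. ∎

Let $\theta^t$ be the sum of the vectors $u(E)+v$ over the first $t$ extensions. Then $G^t=\Lambda_{\theta^t}$.

### 3.2 Lower Bound Analysis

Throughout this section, $C$ is a sufficiently large absolute constant and

$$n\ge2,\qquad\delta\ge\sqrt{L\epsilon},\qquad K\ge C,\qquad d\ge C\log^2(nK).\tag{6}$$

The guarantee in [11] is that *some* iterate is an SOSP. To cover such guarantees, we let a protocol output a list of up to $nd^2K$ points. It is correct if at least one of them is an $(\epsilon,\delta)$-SOSP.

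**Parameters.** Put $\xi=4C_1\delta/(\eta L)$ and $\nu=2\delta\xi^2/\eta$. Let $N$ be the largest power of two with $114N\nu\le\Delta$. Then $N=\Theta(K)$ and $N\le K$. Set

$$\frac1\zeta=\Big\lceil\frac{4C_2nNp}{\eta}\Big\rceil,\qquad Q=\frac{10p^2}{\zeta},\qquad D=Nnd^2,\qquad M=Q^2D+\lceil nd^2K\rceil .$$

We have $\log(NM)=O(\log(ndK))$ and $h\le\log_2K$. Hence (6) implies (2).

**Perturbation and scaling.** Suppose that, for some full configuration,

$$\|\theta-\theta^{N-1}\|_\infty\le2nN\zeta.\tag{7}$$

By Lemma 3.5(a), the function $F_\theta=\Phi-\Lambda_\theta$ differs from $F$ by at most $\eta/2$ in value and in its first three derivatives. By Lemma 3.3, $f(x)=\nu F_\theta(x/\xi)$ has an $L$-Lipschitz Hessian, gap at most $\Delta$, and $\|\nabla^2f\|=O(\delta)$.

Since $\epsilon\le\delta^2/L\le\delta\xi$, an $(\epsilon,\delta)$-SOSP of $f$ rescales to an $(\eta/2,\eta/2)$-SOSP of $F_\theta$. It is therefore an $(\eta,\eta)$-SOSP of $F$, and Lemma 3.4 applies to it. From now on we work in the rescaled variables.

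**Stages.** Let $m=\lfloor n/2\rfloor$. For each node $t$, let $k_t=\lfloor d_{\ell(t)}/500\rfloor\ge3$ be the dimension of its keys, and put

$$B_t=\frac{k_t(k_t+1)}2-4,\qquad T=m\sum_{t=1}^{N-1}B_t .$$

There are $N/2$ nodes of level $0$, so $T=\Omega(nd^2K)$. Also $T\le D$.

Consider a protocol of cost at most $T$. By padding and truncating, we may assume that it sends exactly $T$ messages on every input, valid or not, without changing its output on valid inputs. We divide the messages into stages $t=1,\dots,N-1$. Stage $t$ has $mB_t$ messages, after which an adversary chooses $(j_t,E_t)$.

When the last key is chosen, the output list is already fixed. Call a key $j$ of node $N-1$ *forbidden* if $g_j>0$ at some point of that list. By (3), at most $nd^2K$ keys are forbidden. So at every stage we can select $Q^2D$ keys that are not forbidden, and we call them *candidates*.

To refute the protocol, it now suffices to choose only candidates and to find an input that produces the final board and has average $F_\theta$ satisfying (7).

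#### 3.2.1 The Analysis for Bit Protocols

For $S\subseteq[Q]^{\mathcal D}$ and $I\subseteq\mathcal D$, an *$I$-fiber* of $S$ is the subset of $[Q]^I$ obtained by fixing all coordinates outside $I$. Its *density* is its size divided by $Q^{|I|}$.

Our adversary maintains large sets with dense fibers, as in the lifting arguments of Raz and McKenzie [14] and of Loff and Mukhopadhyay [12]. It hides large coefficients among tiny errors, as in the gap-$\ell_\infty$ problem [5]. We use no theorem from these papers, only the following standard path-counting estimate.

**Lemma 3.6.** Let $A\subseteq[Q]^k$ have density at most $0.9$, where $k\le p$. Let $A^+$ be the set of points of $[Q]^k$ within $\ell_\infty$-distance one of $A$. Then $|A^+|\ge\big(1+\frac1{10pQ}\big)|A|$.

*Proof.* Join each point of $A$ to each point outside $A$ by correcting the coordinates in order, in unit steps. There are at least $|A|Q^k/10$ such paths, and each meets $A^+\setminus A$.

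A point on the $i$-th leg of a path determines the first $i-1$ coordinates of the path's end and the last $k-i$ coordinates of its start. So each point lies on at most $kQ^{k+1}$ paths. ∎

**Theorem 3.7.** Under (6), every deterministic bit protocol that is correct under Assumption 2.1 has cost $\Omega(nd^2L^2\Delta\,\delta^{-3})$. This remains true for instances that satisfy $\|\nabla^2f\|\le C\delta$ and are $\Gamma$-bounded with $\Gamma=Cnd^6K^9$.

*Proof.* Group $2m$ of the clients into pairs. Pair $i$ receives $a_i,b_i\in[Q]^{\mathcal D}$, and its two clients hold

$$\Phi-n\zeta\Lambda_{a_i}\qquad\text{and}\qquad\Phi+n\zeta\Lambda_{b_i}.$$

A leftover client holds $\Phi$. The average is $F_\theta$ with $\theta=\zeta\sum_i(a_i-b_i)$. By Lemma 3.5(a), the local derivatives are $O(n\zeta Qp)=O(nd^6N^9)$, which gives the stated $\Gamma$ after scaling.

The inputs that produce a given board form a product $\prod_i(X_i\times Y_i)$. After stage $t$, the adversary holds a configuration of length $t$, sets $S_i\subseteq[Q]^{\mathcal D}$, and vectors $z_i\in\mathbb Z^{\mathcal D}$ with four properties.

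1. $\|\sum_iz_i-\theta^t/\zeta\|_\infty\le2t$.
2. Each $w\in S_i$ has *witnesses* $a\in X_i$ and $b\in Y_i$ with $\|a-w\|_\infty\le t$ and $\|b-(w-z_i)\|_\infty\le t$.
3. $\prod_i\big(|S_i|/Q^{|\mathcal D|}\big)\ge2^{-tnd^2}$.
4. Every nonempty $I_t$-fiber of every $S_i$ has density at least $1/2$.

For $t=0$, take $S_i=[Q]^{\mathcal D}$ and $z_i=0$. Assume the properties after stage $t-1$, and write $B=B_t$.

*Step 1: choose the bits.* Fix witnesses for all points. When a client of pair $i$ is to speak, each $w\in S_i$ votes for the bit that this client would send on its witness. In each $I_{t-1}$-fiber, keep only the points that cast the majority vote, breaking ties arbitrarily. Write the bit backed by at least half of the remaining points, and discard the others.

The witnesses of surviving points remain consistent with the board. One bit reduces $|S_i|$ by a factor of at most $4$, and the least density of a nonempty fiber by a factor of at most $2$. Bits of the leftover client change nothing.

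After the $mB$ bits of the stage, some pair $i^*$ has sent at most $B$ of them. Every nonempty $I_{t-1}$-fiber of $S_{i^*}$ then has density at least $2^{-B-1}$.

*Step 2: choose the key.* Number the candidates $1,\dots,Q^2D$. Put $S_i^0=S_i$. Let $S_i^j$ consist of the points of $[Q]^{\mathcal D}$ obtained from a point of $S_i^{j-1}$ by changing each coordinate in $I(j)$ by at most one.

The product of the densities of these sets starts at $2^{-D}$ or more, and never exceeds one. Hence some candidate $j$ satisfies, for all $i$ at once,

$$\frac{|S_i^j|}{|S_i^{j-1}|}\le2^{1/Q^2}\le1+\frac1{20pQ}.\tag{8}$$

Choose $j_t=j$, and put $S_i'=S_i^{j-1}$. The blocks are disjoint, so each point of $S_i'$ is within $\ell_\infty$-distance one of $S_i$. Thus $S_i'$ has property 2 with radius $t$.

No coordinate in $I_{t-1}$ was changed, so each nonempty $I_{t-1}$-fiber of $S_i'$ contains a nonempty fiber of $S_i$. In particular, the density bound $2^{-B-1}$ holds for $S_{i^*}'$.

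Let $S_i^\circ$ be the union of the $I_t$-fibers of $S_i'$ that have density at least $0.9$. By Lemma 3.6 and (8), the other fibers contain at most half of $S_i'$. So $|S_i^\circ|\ge|S_i'|/2$.

*Step 3: choose the matrix.* Write $S'=S'_{i^*}$ and $S^\circ=S^\circ_{i^*}$. The symmetric matrices supported on key $j$ form a space of dimension $B+4$. By comparing volumes, its operator-norm ball of radius $1/8$ contains $J=2^{B+4}$ matrices at pairwise distance at least $1/16$.

For each such matrix $A$, round $u(A)/\zeta$ to a nearest integer vector $\bar u_A$. This vector is supported on $I_{t-1}$, and its entries have absolute value at most $p/\zeta=Q/(10p)$.

Over each nonempty $I_{t-1}$-fiber of $S'$, all the translates $S^\circ+\bar u_A$ lie in a box with at most $(1+\frac1{5p})^pQ^{|I_{t-1}|}\le2Q^{|I_{t-1}|}$ integer points. Therefore

$$\Big|\bigcup_A(S^\circ+\bar u_A)\Big|\le2\cdot2^{B+1}|S'|\le\frac J2|S^\circ| .$$

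By inclusion–exclusion, the sizes of the pairwise intersections of the $J$ translates sum to at least $J|S^\circ|/2$. So there are $A\ne A'$ for which $\bar u=\bar u_A-\bar u_{A'}$ satisfies

$$|S^\circ\cap(S^\circ+\bar u)|\ge|S^\circ|/J.\tag{9}$$

Exchanging $A$ and $A'$ preserves (9). We may therefore assume that $E_t=A-A'$ fits $j$.

*Step 4: extend the counter.* Let $v$ be given by Lemma 3.5(b), and round $v/\zeta$ to a nearest integer vector $\bar v$. It is supported on $I_t$, and $\|\bar v\|_1\le p^2/\zeta=Q/10$. Update

$$S_{i^*}\leftarrow S^\circ\cap(S^\circ+\bar u+\bar v),\qquad z_{i^*}\leftarrow z_{i^*}+\bar u+\bar v,\qquad S_i\leftarrow S_i^\circ\quad(i\ne i^*).$$

Property 1 holds because the three roundings contribute at most $3/2$.

For property 2, let $w$ belong to the new $S_{i^*}$. Both $w$ and $w-\bar u-\bar v$ lie in $S^\circ$. Take the witness $a$ of the first point and the witness $b$ of the second.

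For property 4, an $I_t$-fiber of the new $S_{i^*}$ has the form $Z\cap(Z'+\bar v)$. Here $Z$ and $Z'$ are fibers of $S^\circ$ whose fixed coordinates differ by $\bar u$. Suppose both are nonempty. Each has density at least $0.9$, and the shift by $\bar v$ moves at most a $0.1$ fraction of $[Q]^{I_t}$ out of the box. So the intersection has density at least $0.7$. For the other pairs, property 4 is immediate.

The same observation and (9) show that the new $S_{i^*}$ has at least $|S^\circ|/(2J)$ points. During the whole stage, the product in property 3 has thus dropped by a factor of at most
$$4^{mB}\cdot2^m\cdot2^{B+5}\le2^{nd^2}.$$
This completes the induction.

After stage $N-1$, every $S_i$ is nonempty. Choose a point in each, and let $a_i,b_i$ be its witnesses. This input produces the final board. By properties 1 and 2,

$$\|\theta-\theta^{N-1}\|_\infty\le\zeta(2Nm+2N)\le2nN\zeta .$$

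So (7) holds, and the instance is valid. Its last key is not forbidden, so by Lemma 3.4 no output point is an SOSP. Every correct protocol therefore costs more than $T$. ∎

#### 3.2.2 The Analysis for Linear Protocols

An exact real number is not a bounded number of bits, so this model needs a separate argument. Linear algebra takes the place of counting.

**Theorem 3.8.** Under (6), every deterministic linear protocol that is correct under Assumption 2.1 has cost $\Omega(nd^2L^2\Delta\,\delta^{-3})$. This remains true for instances with $\|\nabla^2f\|\le C\delta$.

*Proof.* Give client $i$ the function $\Phi-n\Lambda_{\theta_i}$. The average is $F_\theta$ with $\theta=\sum_i\theta_i$, and each message of client $i$ is an affine function of $\theta_i$.

The adversary starts with all $\theta_i=0$ and always answers according to the current vectors. Let $\Pi_i^t$ be the orthogonal projector onto the span of the linear parts of client $i$'s messages in stages $1,\dots,t$. Put $\Pi_i^0=0$.

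After the messages of stage $t$, we have $\sum_i\operatorname{tr}\Pi_i^t\le T\le D$. The $Q^2D$ candidate blocks are disjoint. So we can choose $j_t$ such that the diagonal entries of all the $\Pi_i^t$ on $I_t$ sum to at most $Q^{-2}$. Then

$$\|\Pi_i^tw\|\le\|w\|/Q\qquad\text{for all }i\text{ and all }w\text{ supported on }I_t.\tag{10}$$

This also holds for $t=0$.

Some client $i$ sent at most $B_t$ messages in stage $t$. The symmetric matrices supported on $j_t$ form a space of dimension $B_t+4$. Hence this space contains some $E\ne0$ for which $(I-\Pi_i^{t-1})u(E)$ is annihilated by the linear parts of those messages. Multiply $E$ by a scalar so that it fits $j_t$, and set $E_t=E$. With $v$ from Lemma 3.5(b), update

$$\theta_i\leftarrow\theta_i+(I-\Pi_i^{t-1})u(E)+(I-\Pi_i^t)v .$$

This changes no earlier answer. By (10) for $t-1$ and for $t$, the increment differs from $u(E)+v$ by at most $2p^{3/2}/Q\le\zeta$ in Euclidean norm. After the last stage, $\|\theta-\theta^{N-1}\|_\infty\le N\zeta$. Thus (7) holds, and the protocol fails on this input. ∎

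**Remark 3.9.** Suppose $f$ also has an $L_1$-Lipschitz gradient and $\epsilon\le L_1^2/L$. Perturbed gradient descent then finds an $(\epsilon,\sqrt{L\epsilon})$-SOSP with probability $2/3$ from $O(L_1\Delta\epsilon^{-2}\log^4(dL_1\Delta/\epsilon^2))$ gradients and function values [10]. Our instances have $L_1=C\delta$. At $\beta=1$, this gives a randomized linear protocol of cost $O(ndK\log^4(dK))$. Randomization therefore saves a factor $d/\log^4(dK)$, up to a constant, on this class.

### 3.3 A Matching Method

The upper bound combines known ingredients: column-by-column transmission [11], Hessian reuse [8], and negative curvature steps. Its curvature steps have length $\delta/L$ and use a fresh Hessian, so they are not shortened by the regularization that a stale Hessian requires.

To *collect* $g$ is to obtain $\nabla f(x)$ in one round, with error at most $\epsilon/32$. To collect $H$ is to obtain a symmetric approximation of $\nabla^2f(x)$ in $d$ rounds, with error at most $\sqrt{L\epsilon}/8$.

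> **Algorithm 1.** Set $x=0$, $r=\frac18\sqrt{\epsilon/(dL)}$ and $\lambda=2\sqrt{dL\epsilon}$. Repeat the following epoch.
>
> 1. Collect $g$ and $H$ at $x$.
> 2. If $\lambda_{\min}(H)<-\frac78\delta$, take a corresponding unit eigenvector $e$ with $\langle g,e\rangle\le0$. Set $x\leftarrow x+(\delta/L)e$ and end the epoch.
> 3. If $\|g\|\le\epsilon/2$, return $x$.
> 4. Repeat at most $d$ times:
>    - collect $g$ at $x$;
>    - let $u$ minimize $\langle g,u\rangle+\frac12\langle(H+\lambda I)u,u\rangle$ over $\|u\|\le r$;
>    - set $x\leftarrow x+u$, and end the epoch if $\|u\|<r$.

**Theorem 3.10.** Under Assumption 2.1 and $\delta\ge\sqrt{L\epsilon}$, Algorithm 1 returns an $(\epsilon,\delta)$-SOSP within
$$O\big(d+\sqrt d\,K_\epsilon+dK\big)$$
rounds of $d$ numbers per client. On $\Gamma$-bounded instances, $O(\log(2d\Gamma\beta))$ bits per number suffice.

*Proof.* The error bounds show that a returned point is an SOSP.

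In line 2 we have $e^\top\nabla^2f(x)e\le-\frac34\delta$ and $\langle\nabla f(x),e\rangle\le\delta^2/(32L)$. So the step changes $f$ by at most

$$\Big(\frac1{32}-\frac38+\frac16\Big)\frac{\delta^3}{L^2}\le-\frac{\delta^3}{6L^2}.$$

In line 4, all points stay within distance $dr$ of the point where $H$ was collected. In that ball, $\|\nabla^2f-H\|\le\lambda/8$. The model value at $u$ is nonpositive, so

$$f(x+u)-f(x)\le-\tfrac7{16}\lambda\|u\|^2+\tfrac1{32}\epsilon\|u\| .$$

Since $\lambda r=\epsilon/4$, a step with $\|u\|=r$ lowers $f$ by at least $\epsilon r/16$.

A shorter step raises $f$ by at most $\epsilon r/32\le\delta^3/(256L^2)$. It satisfies $g+(H+\lambda I)u=0$, and so
$$\|\nabla f(x+u)\|\le\tfrac1{32}\epsilon+\tfrac98\lambda r=\tfrac{10}{32}\epsilon.$$
The next epoch then returns or takes a curvature step.

At any time, let $a$ be the number of completed curvature epochs, and $b$ the number of epochs with $d$ full steps. At most $a+1$ epochs have ended with a short step. Therefore

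$$\frac{a\delta^3}{6L^2}+\frac{bd\epsilon r}{16}\le\Delta+\frac{(a+1)\epsilon r}{32}.$$

It follows that $a\le7K+1$ and $b\le128K_\epsilon/\sqrt d+1$. Each epoch has at most $2d+1$ rounds, which proves the round bound.

For the last claim, round local gradient entries to accuracy $\epsilon/(32\sqrt d)$ and local Hessian entries to accuracy $\sqrt{L\epsilon}/(8d)$. ∎

**Corollary 3.11.** Assume (6) and $\beta\le d^{1/6}$.

(a) The optimal cost of a deterministic linear protocol is $\Theta(nd^2K)$. With $d$ numbers per client per round, the optimal number of rounds is $\Theta(dK_\epsilon/\beta^3)$.

(b) On $\Gamma$-bounded instances with $\Gamma=Cnd^6K^9$, the optimal cost of a deterministic bit protocol is $\Omega(nd^2K)$ and $O(nd^2K\log(ndK))$.

*Proof.* Here $\sqrt dK_\epsilon=\sqrt d\,\beta^3K\le dK$. Combine Theorems 3.7, 3.8 and 3.10. ∎

**Remark 3.12.** Let $K_\epsilon\ge C\sqrt d$ and $d\ge C\log^2(nK_\epsilon)$, so that the corollary applies to every $\beta\in[1,d^{1/6}]$. C2EDEN then uses $O(\sqrt dK_\epsilon)$ rounds to reach $\beta=\sqrt d$. Algorithm 1 reaches $\beta=d^{1/6}$ within the same order of rounds. Within that budget, a deterministic linear protocol must have $\beta=\Omega(d^{1/6})$. A deterministic protocol with $O(dw)$ arbitrary bits per client per round must have $\beta=\Omega(d^{1/6}w^{-1/3})$.

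## 4 Conclusion

Under the assumptions of C2EDEN and condition (6), finding a second-order stationary point deterministically takes $\Omega(nd^2L^2\Delta\,\delta^{-3})$ bits or linear measurements. The bound is tight for $\delta\le d^{1/6}\sqrt{L\epsilon}$, up to the word length in the bit model. In this setting, a polynomial saving over cubic Newton with full Hessians requires either randomness or a weaker curvature guarantee.

Two questions remain open. The local functions in our instances are less smooth than their average by a polynomial factor. Assumption 2.1 allows this, and we do not know whether Theorem 3.7 holds when every local Hessian is $O(L)$-Lipschitz. Our bounds also do not match for $\delta\gg d^{1/6}\sqrt{L\epsilon}$, where the faster first-order method of [1] becomes relevant.
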